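# Stationarity of All Accumulation Points in Online Non-parametric Nonconvex Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diao and Sen proved that, under independent sampling, all accumulation points of their SD-MM algorithm are d-stationary. For its $k$ nearest neighbors extension, NSD-MM, they obtained this only along a subsequence. This paper gives sharp conditions for the stronger conclusion. For SD-MM, it holds for all stationary ergodic data whose mean uniform error after $\ell$ samples is $O(\log^{-\gamma}\ell)$ with $\gamma>1$, and it can fail for $\gamma=1$. For NSD-MM with $k=\lfloor \ell^\beta\rfloor$ and $\beta>1/2$, it holds when the conditional objective has modulus of continuity $O(\log^{-\gamma}(1/\varrho))$ in the covariate with $\gamma>1$. For every $\gamma<1$, it can fail on a set of covariates of positive measure. Finally, replacing the neighbors by nested cells gives the stronger conclusion for every joint distribution, together with a distribution-free bound on the total descent.

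## 1 Introduction

The subject of this paper is the nonconvex two-stage stochastic program (SP)

$$\min_{x\in X}\ \zeta(x)\triangleq\mathbb E\big[F(x,\tilde\xi)+H(x,\tilde\xi)\big],\tag{1}$$

where $F(\cdot,\xi)$ is either $L$-smooth or differentiable and concave, and

$$H(x,\xi)=\min\{d^\top y:\ Dy=e(\xi)-C(\xi)x,\ y\ge0\}.\tag{2}$$

In predictive stochastic programming (PSP), the data are pairs $(\omega_i,\xi_i)$ from an unknown law. A covariate $\omega$ is observed, and the problem becomes

$$\min_{x\in X}\ \zeta_\omega(x)\triangleq\mathbb E\big[F(x,\tilde\xi)+H(x,\tilde\xi)\mid\tilde\omega=\omega\big].\tag{3}$$

Diao and Sen [8] solve (1) by SD-MM, which combines Stochastic Decomposition with majorization-minimization (MM). Their Theorem 2 states that, for i.i.d. samples, every accumulation point is almost surely d-stationary. They solve (3) by NSD-MM, which uses $k$ nearest neighbors (kNN) and an incumbent test. Here their Theorem 5 gives stationarity only along a subsequence. They attribute the difference to the unknown conditional law and the unknown rate of the estimator.

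Analyses of stochastic MM and difference-of-convex methods typically combine a supermartingale with a rate in the law of large numbers (Mairal [13], Razaviyayn et al. [14], Le Thi et al. [10]). Lyu [11] treats data driven by a mixing Markov chain. Atenas et al. [2] obtain stationarity of all accumulation points for i.i.d. data and arbitrary nondecreasing, unbounded sample sizes. For problems with covariates, Bertsimas and Kallus [4] study global minimizers of weighted sample problems, and Cao et al. [5] show that a kernel method approaches a limit set of a differential equation.

Passing from such limit sets to stationary points usually requires a Sard-type condition (Benaïm [3]). Whitney's example [20] shows that this condition can fail, and Ríos-Zertuche [15] uses related constructions against the subgradient method. We impose no such condition.

We address three questions. (i) How much of the independence assumption does SD-MM need? (ii) Can the subsequence be removed from the theorem on NSD-MM? (iii) Is a rate of estimation necessary at all? Our contributions answer them in turn.

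1. Independence can be replaced by stationarity, ergodicity and a logarithmic rate in the law of large numbers (Theorem 1). The exponent of the logarithm is sharp (Theorem 4(a)).
2. For $\beta>1/2$, the unchanged NSD-MM has only d-stationary accumulation points under a Dini condition in the covariate (Theorem 2). The exponent is again sharp (Theorem 4(b)). In particular, the subsequence cannot be removed under the assumptions of [8] alone.
3. No rate is needed if the neighbors are replaced by nested cells (Theorem 3). This gives the conclusion of [8, Theorem 2] under the assumptions of [8, Theorem 5]. The reason is that the iterates then see the query $\omega$ only through its cell, so that $\omega$ itself supplies the missing martingale.

Section 2 treats (1), and Section 3 treats (3). Section 4 constructs the counterexamples.

### 1.1 Technical Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm on $X$, and $Z=F+H$. The law of the covariate is $\mu$. The letter $C$ denotes a constant that may change from line to line.

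**Definition 1.** A point $\bar x\in X$ is *d-stationary* for $\zeta$ if $\zeta'(\bar x;x-\bar x)\ge0$ for all $x\in X$.

Besides the inequalities of Hoeffding and Chernoff, we use three published facts.

**Fact 1** (Dudley's inequality [18, Chapter 8]). Let $Z_i$ be independent random $2\kappa$-Lipschitz functions on a compact set $X\subset\mathbb R^n$, all vanishing at one fixed point. For real $a_i$,

$$\mathbb E\Big\|\sum_i a_i(Z_i-\mathbb EZ_i)\Big\|_\infty\le C\kappa\operatorname{diam}(X)\sqrt n\,\|a\|_2,$$

where $C$ is absolute. If the $Z_i$ are uniformly bounded instead of vanishing at a point, the left side is still $O(\|a\|_2)$.

**Fact 2** (Walk [19], Devroye [7]). Let $(\omega_i,\xi_i)$ be i.i.d. with $\omega_i\in\mathbb R^m$. Let $k_\ell=\lfloor\ell^\beta\rfloor$ with $0<\beta<1$, and break ties by index. For bounded measurable $T$ and $\mu$-almost every $\omega$, the kNN average of $T(\xi_i)$ converges almost surely to $\mathbb E[T(\tilde\xi)\mid\tilde\omega=\omega]$. Moreover, $\liminf_{\varrho\downarrow0}\varrho^{-m}\mu(B(\omega,\varrho))>0$ for $\mu$-almost every $\omega$.

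**Fact 3** (Assouad [1]; Whitney's extension theorem [16, Chapter VI]). For some $n_0$ there is a curve $\Gamma:[0,1]\to\mathbb R^{n_0}$ with
$$C^{-1}|t-t'|\le\|\Gamma(t)-\Gamma(t')\|^2\le C|t-t'|.$$
A function $w$ on a compact set with $|w(a)-w(b)|\le C\|a-b\|^2$ extends to a function whose gradient is Lipschitz and vanishes on that set.

## 2 SD-MM for SP

The following assumptions are in force throughout.

**C1** $X\subset\mathbb R^n$ is compact and convex. The functions $F$ and $H$ are uniformly bounded for $x\in X$ and measurable in $\xi$.

**C2** $H(\cdot,\xi)$ is convex and $\kappa$-Lipschitz. The gradient $\nabla F(\cdot,\xi)$ is continuous on $X$, with norm at most $\kappa$.

**C3** For some $L\ge0$, we have $F(y,\xi)\le F(x,\xi)+\nabla F(x,\xi)^\top(y-x)+\frac L2\|y-x\|^2$ for all $x,y\in X$.

These cover both cases of [8]: $F$ is $L$-smooth, or $F$ is differentiable and concave on an open set containing $X$, in which case $L=0$.

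### 2.1 Algorithm Design

We state SD-MM and NSD-MM in a common form, with the surrogates used in the proofs of [8]. Iterations are indexed by sample size. Given weights $w_{\ell,i}$, put

$$f_\ell=\sum_{i\le\ell}w_{\ell,i}F(\cdot,\xi_i),\qquad h_\ell=\sum_{i\le\ell}w_{\ell,i}H(\cdot,\xi_i),\qquad \zeta_\ell=f_\ell+h_\ell .$$

**Algorithm 1** (Diao and Sen [8]). Fix $c>0$ and $r\in(0,1)$. At iteration $\ell$, with incumbent $x^\ell$:

1. *Inner loop.* Add cuts to a convex model $\hat h_\ell\le h_\ell$ until the candidate
$$y^\ell=\arg\min_{y\in X}\Big\{\nabla f_\ell(x^\ell)^\top y+\hat h_\ell(y)+\tfrac{c+L}2\|y-x^\ell\|^2\Big\}$$
satisfies $h_\ell(y^\ell)-\hat h_\ell(y^\ell)\le\frac c4\|y^\ell-x^\ell\|^2$.
2. *SD-MM* uses $w_{\ell,i}=1/\ell$ and sets $x^{\ell+1}=y^\ell$.
3. *NSD-MM* uses equal weights on the $k_\ell=\lfloor\ell^\beta\rfloor$ nearest neighbors of $\omega$. It sets $x^{\ell+1}=y^\ell$ if
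$$\zeta_{\ell+1}(y^\ell)-\zeta_{\ell+1}(x^\ell)<r\,[\zeta_\ell(y^\ell)-\zeta_\ell(x^\ell)],$$
and $x^{\ell+1}=x^\ell$ otherwise.

We write
$$t_\ell=\|y^\ell-x^\ell\|,\qquad \Delta_\ell=\zeta_\ell(x^\ell)-\zeta_\ell(y^\ell).$$

### 2.2 Convergence Analysis

We first show that $\Delta_\ell\to0$ implies stationarity. We then give a deterministic criterion for $\sum_\ell\Delta_\ell<\infty$. The first proposition refines [8, Proposition 2].

**Proposition 1.** *We have $\Delta_\ell\ge\frac{3c}4t_\ell^2$, and for all $y\in X$,*

$$h_\ell(x^\ell)-h_\ell(y)-\nabla f_\ell(x^\ell)^\top(y-x^\ell)\le\Delta_\ell+(c+L)t_\ell\|y-x^\ell\|.\tag{4}$$

*If $y^\ell$ is rejected and $\zeta_{\ell+1}-\zeta_\ell$ is $e$-Lipschitz, then $t_\ell\le Ce$ and $\Delta_\ell\le Ce^2$.*

*Proof.* Put $g=\nabla f_\ell(x^\ell)$, $s=y^\ell-x^\ell$ and $a=-g-(c+L)s$. Optimality of $y^\ell$ and the stopping rule give
$$h_\ell(y)\ge h_\ell(y^\ell)+a^\top(y-y^\ell)-\tfrac c4t_\ell^2 .$$
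By C3, $h_\ell(y^\ell)\ge h_\ell(x^\ell)-\Delta_\ell-g^\top s-\frac L2t_\ell^2$. Combining the two,
$$h_\ell(y)\ge h_\ell(x^\ell)+a^\top(y-x^\ell)-\Delta_\ell+\big(\tfrac{3c}4+\tfrac L2\big)t_\ell^2 .$$
This gives (4), and taking $y=x^\ell$ gives the first claim. A rejection implies $(1-r)\Delta_\ell\le et_\ell$, from which the last claim follows. ■

Let $\mathcal T$ be the following countable family of bounded functions of $\xi$. It contains $F(x,\cdot)$, $H(x,\cdot)$ and the components of $\nabla F(x,\cdot)$, for $x$ in a countable dense subset of $X$. It also contains
$$O_q(\xi)=\sup_{\|x-x'\|<1/q}\|\nabla F(x,\xi)-\nabla F(x',\xi)\|,\qquad q\in\mathbb N.$$
We call the weights *consistent for a law $\nu$* if $\sum_iw_{\ell,i}T(\xi_i)\to\int T\,d\nu$ for all $T\in\mathcal T$.

**Proposition 2.** *If the weights are consistent for $\nu$ and $\Delta_\ell\to0$, then every accumulation point of $\{x^\ell\}$ is d-stationary for $\int Z(\cdot,\xi)\,d\nu$.*

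*Proof.* Let $f=\int F\,d\nu$, $h=\int H\,d\nu$ and $g=\int\nabla F\,d\nu$. By dominated convergence, $\int O_q\,d\nu\to0$ and $f'(x;y-x)=g(x)^\top(y-x)$. Approximating $X$ by finite subsets of the dense set shows that $h_\ell\to h$ and $\nabla f_\ell\to g$ uniformly.

At an accumulation point $\bar x$, (4) therefore gives $h(y)-h(\bar x)+g(\bar x)^\top(y-\bar x)\ge0$ for all $y\in X$. Letting $y$ tend to $\bar x$ along segments proves the claim. ■

The next proposition replaces the supermartingale argument of [8]. Fast fluctuations of the objective are absorbed by the descent, so only slow fluctuations need to be summable.

**Proposition 3.** *Let $\ell_1<\ell_2<\cdots$. Suppose that $\zeta_\ell-\zeta_{\ell_b}$ is $e_b$-Lipschitz for $\ell_b\le\ell\le\ell_{b+1}$, and that*

$$\sum_b(\ell_{b+1}-\ell_b)e_b^2<\infty,\qquad \sum_b\|\zeta_{\ell_{b+1}}-\zeta_{\ell_b}\|_\infty<\infty.\tag{5}$$

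*Then $\sum_\ell\Delta_\ell<\infty$.*

*Proof.* Let $\ell_b\le\ell<\ell_{b+1}$. If $y^\ell$ is accepted, then by Proposition 1,
$$\zeta_{\ell_b}(x^{\ell+1})-\zeta_{\ell_b}(x^\ell)\le-\Delta_\ell+e_bt_\ell\le-\tfrac12\Delta_\ell+Ce_b^2 .$$
If it is rejected, the left side is zero and $\Delta_\ell\le Ce_b^2$, so the outer inequality still holds. Now sum over $\ell$. Replacing $\zeta_{\ell_b}$ by $\zeta_{\ell_{b+1}}$ at the end of a block costs at most $\|\zeta_{\ell_{b+1}}-\zeta_{\ell_b}\|_\infty$, and all the objectives are uniformly bounded. ■

**Theorem 1.** *Suppose that $\{\xi_i\}$ is stationary and ergodic, and that*

$$\sum_{q\ge0}\mathbb E\|\zeta_{2^q}-\zeta\|_\infty<\infty.\tag{6}$$

*Then, with probability one, SD-MM satisfies $\sum_\ell\|x^{\ell+1}-x^\ell\|^2<\infty$, and all its accumulation points are d-stationary for (1).*

*Proof.* Divide $[8^q,8^{q+1})$ into $7\cdot4^q$ blocks of length $2^q$. For $\ell'>\ell$,
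$$\zeta_{\ell'}-\zeta_\ell=\frac{\ell'-\ell}{\ell'}\Big(\frac1{\ell'-\ell}\sum_{i=\ell+1}^{\ell'}Z(\cdot,\xi_i)-\zeta_\ell\Big).$$
Hence we may take $e_b=4\kappa\,4^{-q}$, and these blocks contribute $O(2^{-q})$ to the first series in (5).

Let $\alpha_q$ be the $q$th term of (6). Each block starts at a multiple $\ell_b$ of $2^q$, so stationarity gives $\mathbb E\|\zeta_{\ell_b}-\zeta\|_\infty\le\alpha_q$. The identity then gives
$$\mathbb E\|\zeta_{\ell_{b+1}}-\zeta_{\ell_b}\|_\infty\le2\cdot4^{-q}\alpha_q.$$
The second series in (5) thus has expectation at most $14\sum_q\alpha_q$.

The weights are consistent by the ergodic theorem. Propositions 1–3 complete the proof. ■

**Remark 1:** Condition (6) holds if $\mathbb E\|\zeta_\ell-\zeta\|_\infty=O(\log^{-\gamma}\ell)$ for some $\gamma>1$. If $v_\ell=\sup_x\operatorname{Var}\zeta_\ell(x)$, a net of mesh $v_\ell^{1/(n+2)}$ gives $\mathbb E\|\zeta_\ell-\zeta\|_\infty\le Cv_\ell^{1/(n+2)}$. Thus any polynomial decay of correlations, uniform in $x$, is enough. No Markov or mixing property is required.

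## 3 Nonconvex Predictive Stochastic Programming

In this section the pairs $(\omega_i,\xi_i)$ are i.i.d. As in [8], we assume that $\tilde\xi$ has a regular conditional law $\mu_{\tilde\xi|\omega}$. We first treat NSD-MM and then change its weights.

### 3.1 NSD-MM

Let the covariates lie in $\mathbb R^m$. We say that the *Dini condition* holds at $\omega$ if there is a nondecreasing function $\varpi$ with

$$\|\zeta_{\omega'}-\zeta_\omega\|_\infty\le\varpi(\|\omega'-\omega\|)\ \text{ for $\mu$-a.e. }\omega',\qquad\int_0^1\frac{\varpi(\varrho)}\varrho\,d\varrho<\infty.\tag{7}$$

This includes $\varpi(\varrho)=O(\log^{-\gamma}(1/\varrho))$ for every $\gamma>1$.

**Theorem 2.** *Let $1/2<\beta<1$. For $\mu$-almost every $\omega$ at which (7) holds, with probability one, NSD-MM satisfies $\sum_\ell t_\ell^2<\infty$, and all accumulation points of its incumbents are d-stationary for (3).*

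*Proof.* Choose $\vartheta\in(1-\beta,1/2)$, and divide $[2^q,2^{q+1})$ into blocks of length $B_q=2^{\lfloor\vartheta q\rfloor}$. Put
$$\pi_q=B_q2^{-q},\qquad M_q=\pi_qk_{2^q}.$$
There are $1/\pi_q$ such blocks, and $M_q$ grows geometrically in $q$.

*Changes of the neighbor set.* The set changes at time $\ell$ only if $k_\ell$ increases or sample $\ell$ enters. The first event occurs at most $CM_q$ times per block.

For the second, rank sample $\ell$ among the first $\ell$ samples by distance to $\omega$, using auxiliary i.i.d. uniform variables to break ties. These relative ranks are independent and uniform on $\{1,\dots,\ell\}$. Sample $\ell$ can enter only if its relative rank is at most $k_\ell$. By Chernoff's inequality and the Borel–Cantelli lemma, almost surely each block has at most $CM_q$ changes once $q$ is large.

Each change moves the weights by at most $2/k_{2^q}$ in the $1$-norm. Hence the difference $a$ of two weight vectors from one block, endpoints included, satisfies
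$$\|a\|_1\le C\pi_q,\qquad \max_i|a_i|\le1/k_{2^q},\qquad\|a\|_2\le C\pi_qM_q^{-1/2}.\tag{8}$$
So $e_b\le C\pi_q$. The first series in (5) converges because $2^q\pi_q^2\le2^{(2\vartheta-1)q}$.

*Changes between blocks.* Since $\sum_ia_i=0$, for $a=w_{\ell_{b+1}}-w_{\ell_b}$ we have
$$\zeta_{\ell_{b+1}}-\zeta_{\ell_b}=\sum_ia_i(\zeta_{\omega_i}-\zeta_\omega)+\sum_ia_i\big(Z(\cdot,\xi_i)-\zeta_{\omega_i}\big).$$
By Fact 2, Chernoff's inequality and the Borel–Cantelli lemma, the neighbors eventually lie within $C\ell^{-(1-\beta)/m}$ of $\omega$. Summed over the blocks of index $q$, the norms of the first term are therefore at most $C\varpi(C2^{-q(1-\beta)/m})$. This is summable in $q$ by (7).

Given all covariates, the weights are fixed, and the summands of the second term are independent and centered. By Fact 1 and (8), the blocks of index $q$ contribute at most $CM_q^{-1/2}$ in conditional expectation. This is summable as well.

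Thus (5) holds almost surely. The weights are consistent by Fact 2, and Propositions 1–3 apply. ■

### 3.2 CSD-MM

We now remove all regularity in the covariate. Let $\mathcal P_0,\mathcal P_1,\dots$ be finite measurable partitions of the covariate space. Assume that each refines the previous one, that $|\mathcal P_j|\le2^j$, and that together they generate the $\sigma$-field. Such partitions exist in $\mathbb R^m$ and in every separable metric space. Partition estimators are classical [9]; what matters here is that they are nested.

**Algorithm 2** (CSD-MM, SD-MM on nested cells). Fix $\beta\in(0,1)$ and $x^1\in X$. At iteration $\ell$:

1. Let $Q_\ell$ be the cell of $\mathcal P_{j(\ell)}$ that contains $\omega$, where $j(\ell)=\lfloor(1-\beta)\log_2\ell\rfloor$.
2. Put equal weights on the samples $i\le\ell$ with $\omega_i\in Q_\ell$, and let $k_\ell$ now denote their number. If $k_\ell=0$, put $f_\ell=h_\ell=0$.
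3. Run the inner loop of Algorithm 1 and set $x^{\ell+1}=y^\ell$.

There is no incumbent test. When a sample joins the cell, old cuts may be rescaled as in SD-MM. They are discarded when $j(\ell)$ increases, which happens $O(\log\ell)$ times up to iteration $\ell$. All choices are measurable and use $\omega$ only through its cells.

**Theorem 3.** *Consider any joint distribution, and draw $\omega\sim\mu$ independently of the data. Then CSD-MM satisfies*

$$\frac{3c}4\,\mathbb E\sum_{\ell\ge1}\|x^{\ell+1}-x^\ell\|^2\le\mathbb E\sum_{\ell\ge1}\Delta_\ell\le\frac{C\kappa\operatorname{diam}(X)\log(2n)}\beta,\tag{9}$$

*where $C$ is absolute. For $\mu$-almost every $\omega$, with probability one, all its accumulation points are d-stationary for (3).*

*Proof.* Subtracting $Z(x^1,\xi)$ from $Z(x,\xi)$ does not change $\Delta_\ell$. We may thus assume that $Z(x^1,\cdot)=0$ and $|Z|\le G\triangleq2\kappa\operatorname{diam}(X)$.

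Let $\mathcal F_\ell$ be generated by $Q_\ell$ and the first $\ell$ pairs. Since $Q_\ell$ determines the earlier cells, $x^{\ell+1}$ is $\mathcal F_\ell$-measurable. Put $p=\mu(Q_\ell)$ and
$$\phi_\ell=p^{-1}\int_{Q_\ell}\zeta_{\omega'}\,\mu(d\omega').$$
Given $\mathcal F_\ell$, the query has law $\mu(\cdot\mid Q_\ell)$. Hence

$$\mathbb E[\phi_{\ell+1}(x^{\ell+1})\mid\mathcal F_\ell]=\phi_\ell(x^{\ell+1}).\tag{10}$$

Given $Q_\ell$ and $k_\ell$, the costs sampled in the cell are i.i.d. with mean $\phi_\ell$. By Fact 1,

$$\mathbb E\big[\|\zeta_\ell-\phi_\ell\|_\infty\mid Q_\ell,k_\ell\big]\le CG\min\Big\{1,\sqrt{n/(k_\ell+1)}\Big\}.\tag{11}$$

Given $Q_\ell$, the count $k_\ell$ is binomial. Therefore
$$\mathbb E[(k_\ell+1)^{-2}\mid Q_\ell]\le2(\ell p)^{-2},\qquad\mathbb E[(\ell p)^{-1}]\le|\mathcal P_{j(\ell)}|/\ell\le\ell^{-\beta}.\tag{12}$$
With $\epsilon_\ell=G\min\{1,\sqrt{n\ell^{-\beta}}\}$, Jensen's inequality gives $\mathbb E\|\zeta_\ell-\phi_\ell\|_\infty\le C\epsilon_\ell$.

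Put $I_\ell=(\zeta_{\ell+1}-\zeta_\ell)(x^{\ell+1})$. Telescoping gives
$$\sum_{\ell\le N}\Delta_\ell\le2G+\sum_{\ell<N}I_\ell.$$

**Case 1: $j(\ell+1)>j(\ell)$.** By (10), the change of the cell mean has expectation zero, so $\mathbb EI_\ell\le C(\epsilon_\ell+\epsilon_{\ell+1})$. This case occurs at most once in each interval $[2^q,2^{q+1})$.

**Case 2: $j(\ell+1)=j(\ell)$.** The new pair falls in the cell with probability $p$, so
$$\mathbb E[I_\ell\mid\mathcal F_\ell]=\frac p{k_\ell+1}(\phi_\ell-\zeta_\ell)(x^{\ell+1}).$$
By (11), (12) and Jensen's inequality,
$$\mathbb E[I_\ell\mid Q_\ell]\le\frac{CG}\ell\min\Big\{1,\sqrt{n/(\ell p)}\Big\},\qquad\text{and so}\qquad\mathbb EI_\ell\le\frac{C\epsilon_\ell}\ell .$$

Together, the two cases contribute at most $C\sum_q\epsilon_{2^q}\le CG\beta^{-1}\log(2n)$. This proves (9).

It remains to check consistency. Fix $T\in\mathcal T$. By Lévy's martingale convergence theorem, the mean of $T(\tilde\xi)$ given $\tilde\omega\in Q_\ell$ tends to $\int T\,d\mu_{\tilde\xi|\omega}$ for almost every $\omega$.

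The cells of $\mathcal P_j$ with mass below $2^{-j}j^{-2}$ have total mass at most $j^{-2}$. Hence, for almost every $\omega$, we eventually have $\ell\mu(Q_\ell)\ge\ell^{\beta/2}$. The Chernoff and Hoeffding inequalities and the Borel–Cantelli lemma now show that the sample mean of $T$ in $Q_\ell$ has the same limit. Proposition 2 and Fubini's theorem finish the proof. ■

The change of weights does not worsen the statistical exponent. Let $f_\omega$ and $h_\omega$ be the conditional means of $F$ and $H$, and define
$$\mathcal G_\omega(x)=\max_{y\in X}\Big\{h_\omega(x)-h_\omega(y)-\nabla f_\omega(x)^\top(y-x)-\tfrac12\|y-x\|^2\Big\}.$$
This gap is nonnegative and vanishes exactly at the d-stationary points.

**Corollary 1.** *Let the covariates lie in $[0,1]^m$, and form $\mathcal P_j$ by halving the coordinates cyclically. Suppose that $\nabla F(\cdot,\xi)$ is $L$-Lipschitz, and that $\omega\mapsto\mu_{\tilde\xi|\omega}$ is $\alpha$-Hölder in total variation, where $0<\alpha\le1$. For $\beta=2\alpha/(2\alpha+m)$,*
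$$\frac1N\sum_{\ell=N+1}^{2N}\mathbb E\,\mathcal G_\omega(x^\ell)=O\big(N^{-2\alpha/(2\alpha+m)}\log N\big).$$

*Proof.* Put $T(x,y,\xi)=H(x,\xi)-H(y,\xi)-\nabla F(x,\xi)^\top(y-x)$. It is Lipschitz in $(x,y)$, and $|T|\le2\kappa\|y-x\|$. Let $\bar T$ be its mean over the cell, let $T_\ell$ be its weighted sample mean, and set
$$\Xi_\ell=\sup_{x,y\in X}\big\{\bar T(x,y)-T_\ell(x,y)-\tfrac14\|y-x\|^2\big\}.$$

Condition on $Q_\ell$ and $k_\ell\ge1$. By Hoeffding's lemma, the expression $J$ in braces satisfies $\mathbb E\exp(k_\ell J/(8\kappa^2))\le1$ for each fixed pair $(x,y)$. A net of mesh $1/k_\ell$ then bounds the conditional mean of $\Xi_\ell$ by $C\log(\ell+2)/(k_\ell+1)$. The same bound is trivial for $k_\ell=0$. By (12), $\mathbb E\Xi_\ell\le C\ell^{-\beta}\log(\ell+2)$.

The mean of $T$ given $\omega$ differs from $\bar T$ by at most $C\ell^{-\alpha(1-\beta)/m}\|y-x\|$. Hence (4) gives
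$$\mathcal G_\omega(x^\ell)\le C\Delta_\ell+C\ell^{-2\alpha(1-\beta)/m}+\Xi_\ell.$$
Average over $\ell$ and use (9). ■

**Remark 2:** The exponent is Stone's optimal exponent for regression [17], which is the special case $F=(x-\xi)^2/2$, $H=0$. The bound on $\Xi_\ell$ is of the type proved by Davis and Drusvyatskiy [6]. If the covariate is constant, CSD-MM reduces to SD-MM, so Theorem 3 contains [8, Theorem 2].

## 4 Counterexamples

We build an objective on which a vanishing, oscillating error slowly lifts the incumbent to a fixed height. The incumbent then falls back through a nonstationary region, and the cycle repeats. The construction combines Whitney's critical arc [20] with the idea of a forced ratchet from physics [12].

### 4.1 A Ratchet

Write $x=(u,Y)$ with $u\in\mathbb R$. Let $e_u$ be the unit vector in the $u$ direction, and let $\Pi_X$ be the projection onto $X$. For real numbers $s_\ell$, consider sequences with

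$$y^\ell=\Pi_X\big(x^\ell-\eta\nabla W(x^\ell)+\eta s_\ell e_u\big),\qquad x^{\ell+1}\in\{x^\ell,y^\ell\}.\tag{13}$$

**Proposition 4.** *There are absolute constants $n$, $C_0$ and $\eta_0>0$ with the following property. Let $K\ge1$ and $B\ge4$ be integers, and put $K_j=KB^j$ and $\lambda_j=4^{-K_{j+1}}$ for $j\ge1$. Choose one of two conventions, "forward" or "backward". Then there exist:*

- *a box $X\subset\mathbb R^n$, a starting point in $X$, and a function $W$ with $C_0$-Lipschitz gradient;*
- *a sequence of "teeth", each with a sign, divided into consecutive stages, where stage $j$ has $m_j\le C_0/(K_j\lambda_j)$ teeth.*

*Rank the teeth of each stage $1,2,\dots$, counting from its first tooth (forward) or from its last (backward). Let $0<\eta\le\eta_0$, and suppose that (13) admits disjoint intervals of iterations, one for each tooth and in the order of the teeth. Suppose that, for the tooth with stage $j$, rank $i$ and sign $\sigma$:*

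- **P1** *$\sigma s_\ell\ge C_0/(K_ji)$ throughout its interval;*
- **P2** *the interval has length at least $C_0/(\eta\lambda_j)$;*
- **P3** *every candidate in the interval with $\|y^\ell-x^\ell\|\ge\eta\lambda_j/C_0$ is accepted.*

*Then $\{x^\ell\}$ has an accumulation point that is not d-stationary for $W$ on $X$.*

Nothing is assumed about $s_\ell$ outside these intervals. Note also that the threshold in P1 is at least $\lambda_j$.

*Proof.* All constants in this proof are absolute.

**Step 1: A closed loop.** Take $\Gamma$ from Fact 3. After a similarity, $\Gamma(0)=0$ and $\Gamma(1)=e_1$. Fact 3 gives a function $W_1$ with Lipschitz gradient such that $W_1(\Gamma(t))=t$ and $\nabla W_1(\Gamma(t))=0$. With $\psi(t)=3t^2-2t^3$, define
$$W_0(Y',z)=(1-\psi(z))W_1(Y')+\psi(z)\psi(Y_1),$$
where $Y_1$ is the first coordinate of $Y'\in\mathbb R^{n_0}$.

Let $\mathcal A$ be the curve that runs straight from $(0,1)$ to $(0,0)$, follows $(\Gamma,0)$, and runs straight from $(e_1,0)$ to $(e_1,1)$. It has a $\frac12$-Hölder parametrization by $[0,1]$, and $\nabla W_0=0$ on it. Let $\mathcal R$ be the segment from $(e_1,1)$ back to $(0,1)$. On $\mathcal R$, the vector $-\nabla W_0=-\psi'(Y_1)e_1$ points in the direction of travel.

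**Step 2: A polygon that follows the loop infinitely often.** Stage $j$ consists of the following legs, each with a scale.

1. First come the $K_j$ parts of $\mathcal A$ of equal parameter length. Their scales are $2^{-K_j-1},\dots,2^{-2K_j}$, in decreasing order under the forward convention and in increasing order under the backward one.
2. Next comes $\mathcal R$, at the last of these scales.
3. Last come one-point legs at $(0,1)$. The scale is halved at each of them until it equals the first scale of stage $j+1$. There are at most $2K_{j+1}\le C4^{K_j}/K_j$ such legs.

Round each junction of two legs to the lattice $\rho\mathbb Z^{n_0+1}$, where $\rho$ is the larger of their scales.

Replace each part of $\mathcal A$ of scale $\rho$ by a self-avoiding path in $\rho\mathbb Z^{n_0+1}$ between its rounded endpoints. To do so, sample the part at parameter spacing $\rho^2$, join nearby lattice points, and erase loops. The path stays within $C\rho$ of $\mathcal A$ and has at most $C\rho^{-2}/K_j$ edges. The segment $\mathcal R$ is already a lattice path and obeys the same bound on its number of edges.

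Add one more coordinate, on which $W_0$ does not depend, and place the paths in successive layers. Separate consecutive layers by the larger of their scales, and join their paths by one edge. The total height is bounded. Extend the beginning downward by an infinite ray, divided into edges of the first scale.

The resulting polygon has these properties:

- Adjacent edges are collinear or perpendicular, and their lengths have ratio $\frac12$, $1$ or $2$.
- Non-adjacent edges are separated by at least half the larger of their lengths.
- Stage $j$ has at most $C16^{K_j}/K_j$ edges, with lengths in $[\lambda_j,2^{-K_j}]$.

Rank the edges within a stage by the chosen convention. Summing a geometric series shows that

$$\text{an edge of length $\rho$ in stage $j$ has rank at most }C\rho^{-2}/K_j.\tag{14}$$

**Step 3: The function $W$.** Parametrize the polygon by $\tau\in\mathbb R$, one unit per edge, with stage 1 starting at $\tau=0$. Convolve with a fixed even mollifier supported in $[-0.01,0.01]$ to obtain a curve $\Upsilon$. From now on $\rho=\rho(\tau)=\|\Upsilon'(\tau)\|$. This is comparable to the current edge length, and its first two derivatives are $O(\rho)$.

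Up to similarity, $\Upsilon$ has finitely many local shapes. Together with the separation of edges, this gives an absolute $\epsilon\in(0,1)$ such that
$$Y=\Upsilon(\tau)+v,\qquad v\perp\Upsilon'(\tau),\quad\|v\|<3\epsilon\rho,$$
are coordinates on an embedded tube. As functions of $Y$, they satisfy
$$\|\nabla\tau\|\asymp\rho^{-1},\quad\|\nabla^2\tau\|\le C\rho^{-2},\quad\nabla\tau\perp v,\quad\nabla\|v\|^2=2v,\quad\big\|\nabla^2\|v\|^2\big\|\le C.$$

Let $\chi$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[4,\infty)$. For constants $\Lambda,M\ge4$ to be chosen, put $\theta=\Lambda\tau$ and
$$W(u,Y)=W_0(Y)+\chi\Big(\frac{\|v\|^2}{\epsilon^2\rho^2}\Big)\Big[\rho^2\big(2u\cos\theta-\tfrac12\sin2\theta\big)+M\|v\|^2\Big],$$
where the second term is zero outside the tube.

For bounded $u$, that term has uniformly bounded second derivatives. Its value and gradient tend to zero at the hyperplane where the layers accumulate. Hence $\nabla W$ is Lipschitz on bounded sets.

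Let $X=[-1,1]\times X'$, where $X'$ is a fixed box whose interior contains the closure of the tube over $\tau\ge-1$. A fixed cutoff away from $X$ makes $\nabla W$ globally Lipschitz. The starting point is $(0,\Upsilon(0))$.

**Step 4: One iteration.** Suppose that $\tau\ge0$ and $q\triangleq\|v\|^2/\rho^2\le\epsilon^2$. Put $\Phi=\cos2\theta+2u\sin\theta$. Then
$$\nabla_YW=\nabla W_0-\rho^2(\Lambda\Phi+O(1))\nabla\tau+2Mv.$$
Mark values at $Y^+=Y-\eta\nabla_YW$ by a plus sign. We claim that, if $\eta(\Lambda+M)^2$ is sufficiently small,

$$\tau^+-\tau\ge\eta\big(\rho^2\|\nabla\tau\|^2\Lambda\Phi-C\big),\qquad q^+\le(1-4\eta M)q+C\eta\Lambda.\tag{15}$$

*First case: $Y$ lies over a copy of $\mathcal R$, at least two edges from both ends.* There the tube is a straight cylinder with constant $\rho$, and $\nabla W_0=\psi'(Y_1)e_1+O(\rho)$. The term $\psi'(Y_1)e_1$ moves the point forward along the axis by at most $6\eta Y_1$. It therefore increases $\tau$, leaves $v$ unchanged, and does not carry the point out of the cylinder. The remaining terms give (15).

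*Second case: all other $Y$.* Ignoring the layer coordinate, $Y$ is within $C\rho$ of $\mathcal A$, so $\|\nabla W_0\|\le C\rho$. The step has length at most $C\eta(\Lambda+M)\rho$. Taylor's formula for $\tau$ and $q$ gives (15), since the second-order remainders are at most $C\eta^2(\Lambda+M)^2\le C\eta$.

Now choose $\Lambda$ large, then $M$ large, and then $\eta_0$ small. By (15),

$$q^+\le\epsilon^2,\qquad\tau^+-\tau\ge-\frac1{5\Lambda},\qquad\tau^+-\tau\ge\eta\ \text{ whenever }\Phi\ge\tfrac12.\tag{16}$$

We may also assume that $\|Y^+-Y\|<1/3$. The projection in (13) does not affect $Y^+$.

**Step 5: Passing the teeth.** The teeth are the intervals $[b\pi/\Lambda,(b+1)\pi/\Lambda)$ for $b=0,1,\dots$, with signs $(-1)^b$. Each belongs to the stage that contains its left endpoint.

If $|\sin\theta|\le1/5$, then $\Phi\ge1/2$ for every $u\in[-1,1]$. By (16), the incumbents stay in the tube $q\le\epsilon^2$ and never return to an earlier tooth, whatever the values of $s_\ell$.

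Each edge contains at most $\Lambda$ left endpoints of teeth. For large $C_0$, this gives the bound on $m_j$. By (14), it also gives $4\rho^2\le C_0/(K_ji)$ on the tooth with stage $j$ and rank $i$.

Suppose the incumbent lies on this tooth during the tooth's interval. Since $|\partial_uW|\le2\rho^2$, P1 implies that the candidate raises $\sigma u$ by at least $\min\{\eta\lambda_j/2,\,1-\sigma u\}$. Once $\sigma u\ge3/4$, we have
$$\Phi\ge1-2\sin^2\theta+\tfrac32|\sin\theta|\ge\tfrac12 .$$
The candidate then raises $\tau$ by at least $\eta$, and so moves $Y$ by at least $\eta\lambda_j/C$. In both phases it is accepted, by P3. By P2, the tooth is passed before its interval ends.

By induction, every tooth is passed. In each stage, some incumbent therefore lies over $\mathcal R$ with $Y_1\in[1/3,2/3]$. At that incumbent, $\partial W/\partial Y_1\ge4/3-C2^{-K_j}$. An accumulation point of these incumbents has $Y$ in the interior of $X'$ and $\partial W/\partial Y_1\ge4/3$. It is not d-stationary. ■

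### 4.2 Sharpness of Theorems 1 and 2

**Theorem 4.** *Let $n$ be as in Proposition 4, and let $c,L>0$. There are instances in $\mathbb R^n$, with $X$ a box, $H\equiv0$ and $F(\cdot,\xi)$ $L$-smooth, that satisfy C1–C3 and have the following properties.*

*(a) The data are stationary and ergodic, and $\mathbb E\|\zeta_\ell-\zeta\|_\infty=O(1/\log\ell)$. From a suitable starting point, SD-MM has an accumulation point that is not d-stationary, with probability at least $1/2$.*

*(b) Let $\gamma<1$, $\beta,r\in(0,1)$ and the initial sample size be prescribed. The pairs are i.i.d., the covariate is uniform on an interval, and the first condition in (7) holds at every $\omega$ with $\varpi(\varrho)=O(\log^{-\gamma}(1/\varrho))$. There are a starting point and a set $E$ with $\mu(E)\ge1/4$ such that, for each $\omega\in E$, the incumbents of NSD-MM have an accumulation point that is not d-stationary, with probability at least $1/2$.*

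*Proof.* Apply Proposition 4 with $K=\lceil256C_0\rceil$. Choose $\eta\le\eta_0$ with $\eta(c+L)C_0\le L$. For a bounded function $s$, put
$$F(x,\xi)=\eta(c+L)\,[W(x)-s(\xi)u],\qquad H(x,\xi)=\min\{y_1+y_2:\ y_1-y_2=0,\ y\ge0\}=0 .$$
The cutting-plane model is zero. Both algorithms therefore take the form (13), with $s_\ell=\sum_iw_{\ell,i}s(\xi_i)$.

Fix a smooth $\varphi:\mathbb R\to[-1,1]$, supported in $(-1,1)$, that equals $1$ on $[\frac14,\frac12]$ and $-1$ on $[-\frac12,-\frac14]$. Put
$$\delta_j=2^{-j-5},\qquad a_j=(2/B)^j,\qquad\text{so that}\qquad a_j\delta_j=\frac K{32K_j}\ge\frac{8C_0}{K_j}.$$
Let $S_j$ be $p_j$-periodic, with
$$S_j(t)=a_j\delta_jp_j\,\varphi\big(t/(\delta_jp_j)\big)\qquad(|t|\le p_j/2).$$
Then $|S_j'|\le Ca_j$. Each period contains one pulse, which has a plateau of either sign, of length $\delta_jp_j/4$.

We take $p_j=2^{AK_j}$ in (a) and $p_j=2^{-AK_j}$ in (b), with a large integer $A$ chosen last. Since $m_j$, $1/\lambda_j$ and $1/\delta_{j+1}$ are at most $C4^{BK_j}$, one choice of $A$ meets all the requirements below for every $j$.

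**Part (a).** Use the forward convention, $B=4$ and $s(\xi)=\xi$. Let $U$ be uniform on the 2-adic integers, and read it modulo $p_j$ inside $S_j$. Define
$$\xi_\ell=\sum_j\big[S_j(U+\ell)-S_j(U+\ell-1)\big].$$
This sequence is bounded and centered, so $\zeta=\eta(c+L)W$. It is stationary and ergodic because the map $U\mapsto U+1$ is measure preserving and ergodic. Moreover,
$$s_\ell=\frac1\ell\sum_j[S_j(U+\ell)-S_j(U)],\qquad\mathbb E|s_\ell|\le C\sum_ja_j\delta_j\min\{1,p_j/\ell\}.$$
The terms with $p_j<\sqrt\ell$ contribute $O(\ell^{-1/2})$. The others have $AK_j\ge\frac12\log_2\ell$ and contribute $O(1/\log\ell)$. This proves the stated rate.

With probability at least $1-4\sum_j\delta_j=7/8$, the residue of $U$ is at distance at least $2\delta_jp_j$ from $p_j\mathbb Z$ for every $j$. Work on this event, on which $S_j(U)=0$.

Consider the tooth with stage $j$, rank $i$ and sign $\sigma$. The range $ip_j<\ell<(i+1)p_j$ contains a full pulse of $S_j(U+\ell)$. Assign to the tooth the plateau of sign $\sigma$. On this plateau:

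- Level $j$ contributes at least $a_j\delta_j/(2i)\ge4C_0/(K_ji)$ to $\sigma s_\ell$.
- Earlier levels contribute at most $Cp_{j-1}/p_j\le\lambda_j$ in absolute value.
- Later levels $j'$ contribute nothing, since $\ell\le(m_j+1)p_j<\delta_{j'}p_{j'}$.

Thus P1 holds, and the intervals occur in the required order. P2 holds for large $A$, and P3 is automatic. Proposition 4 proves (a).

**Part (b).** Use the backward convention, and choose $B\ge4$ with $1-\log_B2\ge\gamma$. Let $\tilde\xi=\tilde\omega$ be uniform on $[-1,2]$, and put $s=\sum_jS_j'$.

*Modulus of continuity.* Let $|\omega-\omega'|\le\varrho$, with $\varrho$ small. Since $|S_j''|\le Cp_j^{-2}$, the levels with $p_j\ge\varrho^{1/4}$ contribute $O(\sqrt\varrho)$ to $|s(\omega)-s(\omega')|$. The remaining levels have $AKB^j>\frac14\log_2(1/\varrho)$. Since $a_j=B^{-j(1-\log_B2)}$, they contribute $O(\log^{-\gamma}(1/\varrho))$.

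*Averages over balls.* Let
$$E=\{\omega\in[0,1]:\ \operatorname{dist}(2\omega/p_j,\mathbb Z)>4\delta_j\ \text{ for all }j\}.$$
Its length is at least $3/4$, so $\mu(E)\ge1/4$. Fix $\omega\in E$. Then $\operatorname{dist}(\omega/p_j,\mathbb Z)>2\delta_j$ for all $j$. Hence $s(\omega)=0$ and $\zeta_\omega=\eta(c+L)W$. The mean of $s$ over $[\omega-\varrho,\omega+\varrho]$ is
$$\bar s(\varrho)=\frac1{2\varrho}\sum_j[S_j(\omega+\varrho)-S_j(\omega-\varrho)].$$

For the tooth with stage $j$, rank $i$ and sign $\sigma$, take the plateau of sign $\sigma$ of $S_j(\omega+\varrho)$ in the range $ip_j<\varrho<(i+1)p_j$. On this plateau:

- The definition of $E$ gives $S_j(\omega-\varrho)=0$.
- Earlier levels $j'$ vanish, since $\varrho\le(m_j+1)p_j<\delta_{j'}p_{j'}$.
- Later levels contribute at most $Cp_{j+1}/p_j\le\lambda_j/2$ in absolute value.

Therefore, on the plateau,

$$\sigma\bar s(\varrho)\ge\frac{a_j\delta_j}{4i}-\frac{\lambda_j}2\ge\frac{2C_0}{K_ji}-\frac{\lambda_j}2.\tag{17}$$

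*The intervals.* Put $\varrho_\ell=\frac32\ell^{\beta-1}$, and assign to the tooth those $\ell$ for which $\varrho_\ell$ lies in its plateau. Since $\varrho_\ell$ decreases and ranks are counted backward, these intervals occur in the required order.

For large $A$, such $\ell$ satisfy $1/\ell\le\varrho_\ell\le\sqrt{p_j}$. In particular, they exceed the initial sample size. The plateau has relative length at least $\delta_j/(4(m_j+1))$, so its interval has length at least $\delta_jp_j^{-1/2}/(C(m_j+1))-1$. This gives P2.

The function $\zeta_{\ell+1}-\zeta_\ell$ is $(C/k_\ell)$-Lipschitz. By Proposition 1, a rejection requires $t_\ell\le C/k_\ell\le Cp_j^{\beta/2}$. This gives P3.

*Sampling error.* Let $R_\ell$ be the distance from $\omega$ to its $(k_\ell+1)$st neighbor. Chernoff's inequality gives $|R_\ell/\varrho_\ell-1|\le k_\ell^{-1/3}$, except with probability $C\exp(-k_\ell^{1/3}/C)$.

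Given $R_\ell\le1$, the $k_\ell$ neighbors are i.i.d. uniform on $[\omega-R_\ell,\omega+R_\ell]$. Hoeffding's inequality gives $|s_\ell-\bar s(R_\ell)|\le k_\ell^{-1/3}$, with a failure probability of the same form. Since $s$ is bounded, we also have $|\bar s(R_\ell)-\bar s(\varrho_\ell)|\le C|R_\ell/\varrho_\ell-1|$.

For large $A$, a union bound now shows that, with probability at least $1/2$,
$$|s_\ell-\bar s(\varrho_\ell)|\le Ck_\ell^{-1/3}\qquad\text{for all }\ell\ge p_1^{-1/2}.$$
During the intervals of stage $j$, this error is at most $Cp_j^{\beta/6}\le\lambda_j/2$. Together with (17), this gives P1. Proposition 4 proves (b). ■

## 5 Conclusions

Consistent estimation of the objective does not ensure that an online descent method has only stationary accumulation points. For SD-MM with dependent data, and for NSD-MM with $\beta>1/2$, the threshold is an inverse logarithm. With nested cells, no rate of estimation is needed, and the expected total descent is bounded uniformly over all distributions.

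Three cases are not settled here. The first is NSD-MM with $\beta\le1/2$ under the Dini condition. The second is the borderline exponent $\gamma=1$ in Theorem 4(b). The third is whether the counterexamples, which use a smooth first-stage cost, can also be realized with a concave one.
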